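# Polyhomogeneous Convex Variational Problems Without a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a consistent convex program on $R^n$ has no duality gap if its data are faithfully convex, for instance polynomial. In the calculus of variations, the corresponding gap is the Lavrentiev gap. We prove that it is absent from every scalar Dirichlet problem, with bounded Lipschitz domain and Lipschitz boundary values, whose integrand $f(x,Du)$ is a convex polynomial in $Du$ with smooth coefficients for $x$ in a neighborhood of the closed domain. No coercivity is needed, and the degree and the degeneracy of $f$ are unrestricted. The result extends to convex finite sums of even or odd homogeneous terms of real degrees greater than 1. For systems, and for convex polynomials in $(u,Du)$, the gap is absent in $W^{1,p}$ if the degree $q$ of the polynomial satisfies $1/q\ge 1/p-1/n$. This bound is exact for even $p$ and $q$.

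Let $\Omega$ be a bounded Lipschitz domain in $R^n$, let $g:R^n\to R^N$ be Lipschitz, and let $1\le p<\infty$. Let $f(x,\xi)$ be measurable in $x$ and convex in $\xi\in R^M$, $M=nN$, with $|f|\le C(1+|\xi|^q)$ for some $q>1$. With the variational problem

$$(P)\qquad \text{minimize } J(u)=\int_\Omega f(x,Du)\,dx\quad\text{over } g+W_0^{1,p}(\Omega;R^N),$$

conjugate duality associates the problem

$$(P^*)\qquad \text{maximize } \int_\Omega[\sigma\cdot Dg-f^*(x,\sigma)]\,dx\quad\text{over } \sigma\in L^1(\Omega;R^M),\ \operatorname{div}\sigma=0,$$

where $f^*(x,\cdot)$ is the conjugate of $f(x,\cdot)$. Let $(P_0)$ be the restriction of $(P)$ to $g+C_c^\infty$, and let $(P_0^*)$ be the restriction of $(P^*)$ to bounded fields. Call $f$ *coercive* if $p>1$ and $f\ge c|\xi|^p-C$ with $c>0$. Standard arguments (Refs. 1–2), recalled in the proof of Theorem 1, give

$$\inf(P_0)=\sup(P^*),\qquad\text{and, if $f$ is coercive,}\qquad \inf(P)=\sup(P_0^*).\tag{1}$$

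Thus $(P)$ and $(P^*)$ have the same value exactly when the *Lavrentiev gap* $\inf(P_0)-\inf(P)$ vanishes. In the coercive case, this gap separates all upper bounds obtainable from smooth trial functions from all lower bounds obtainable from bounded fields, however fine the discretization. It can be positive even for $N=1$, as Zhikov showed (Ref. 3).

In finitely many variables, the form of the data can by itself exclude a duality gap. Rockafellar (Ref. 4) proved that a consistent convex program on $R^n$ has none if its functions are *faithfully convex*, meaning that a function which is affine on a segment is affine on the whole line through it. Convex polynomials and convex analytic functions have this property. One would like a comparably simple guarantee for $(P)$.

For scalar integrands that do not depend on $x$, there is no gap (Bousquet, Ref. 5). When $f$ depends on $x$, the general results rest on *balance conditions*. Roughly, these require $f(x,\xi)$ and $f(x',\xi)$ to be comparable for $|\xi|$ up to a negative power of $|x-x'|$, so that Jensen's inequality can be applied to a mollification. See Refs. 6–8, and Ref. 9 for a unified scalar theory. Such conditions fail for polynomials as simple as

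$$|\xi|^2+x_1^2\,(x\cdot\xi)^8 .\tag{2}$$

Two special results go beyond balance conditions. Borowski (Ref. 10), whose work is the closest to ours, excluded the gap for the scalar double phase integrand $|\xi|^p+a(x)|\xi|^q$ when $a$ is of class $C^\kappa$ and $q\le p+\kappa\max(1,p/n)$, for any $\kappa>0$. His proof factors the single weight $a$ into a balanced weight and a Muckenhoupt weight. The lemma of Friedrichs (Ref. 11) deals instead with degenerate directions that turn with $x$. It applies to integrands $|A(x)\xi|^q$, with $A$ a Lipschitz matrix, and to functions $u\in L^q$.

Our aim is to show that no special form of this kind is needed. Let $O$ be an open set containing $\overline\Omega$. For $\kappa>0$, with $k$ the largest integer less than $\kappa$, let $C^\kappa$ be the space of functions on $O$ whose derivatives up to order $k$ are bounded, those of order $k$ being Hölder continuous with exponent $\kappa-k$. We call $f$ *polyhomogeneous of degree $q$ and class $C^\kappa$* if $f(x,\cdot)$ is convex for every $x\in O$ and

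$$f(x,\xi)=l(x,\xi)+h(x,\xi),\qquad h=h_1+\dots+h_m,$$

where:

- $l$ is affine in $\xi$, with bounded measurable coefficients;
- each $h_j$ is even or odd in $\xi$ and positively homogeneous of degree $q_j$, with $1<q_1<\dots<q_m\le q$;
- the functions $h_j(\cdot,\xi)$, $|\xi|=1$, form a bounded set in $C^\kappa$.

The individual terms $h_j$ need not be convex. We call $u$ *approximable* if there are $u_k\in g+C_c^\infty$ with $u_k\to u$ in $W^{1,p}$ and $J(u_k)\to J(u)$.

**Theorem 1.** Let $N=1$, and let $f$ be polyhomogeneous of degree $q$ and class $C^\kappa$, where

$$q\le p+\kappa\max(1,p/n).\tag{3}$$

Then every $u\in g+W_0^{1,p}$ with $J(u)<\infty$ is approximable, and

$$\inf(P)=\inf(P_0)=\sup(P^*).$$

The supremum is attained if it is finite. If $f$ is coercive, it also equals $\sup(P_0^*)$.

If $\kappa\ge q-1$, then (3) holds for every $p$, including $p=1$. So the theorem covers *every* convex polynomial in $\xi$ with smooth coefficients on $O$, however its growth and its flat directions vary with $x$. It also recovers Borowski's range of exponents for the double phase integrand. For $1<p\le n$, approximability can fail as soon as (3) does, by the examples of Balci, Diening, and Surnachev (Ref. 12; see also Ref. 10). For $p>n$ we make no claim of optimality; on that range, see Ref. 13.

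For systems, and for integrands that involve $u$, there is a threshold. Here $J(u)=\int_\Omega f(x,u,Du)\,dx$.

**Theorem 2.** Let $N\ge1$, and let $q\ge2$ be an integer. Suppose that $f(x,u,\xi)$ is, for each $x\in O$, a convex polynomial in $(u,\xi)$ of degree at most $q$, with coefficients in $C^q$.

(a) Every $u\in(g+W_0^{1,p})\cap L^q$ with $J(u)<\infty$ is approximable.

(b) If $1/q\ge1/p-1/n$, then $\inf(P)=\inf(P_0)$. If, in addition, $f$ does not depend on $u$, all the conclusions of Theorem 1 hold.

(c) Let $p$ and $q$ be even integers with $1/q<1/p-1/n$. Then there is such an integrand, polynomial also in $x$ and satisfying $f\ge|\xi|^p$, for which $\inf(P)<\inf(P_0)$ on the unit ball with affine $g$. One can take $N=1$, or take $N=2$ and $f$ independent of $u$.

Analyticity, which suffices in finitely many variables, does not suffice here; an example is given at the end. What is decisive is a form of faithful convexity with parameters (Lemma 3). Suppose that a convex polyhomogeneous integrand is a polynomial in $x$, and that each term has lower degree in $x$ than in $\xi$. If it has a flat direction at every $x$, then one direction is flat for all $x$. Consequently, on each cube, a suitably normalized integrand is uniformly nondegenerate away from an algebraic hypersurface. We integrate by parts there, as Friedrichs did, and repeat the argument on smaller cubes along the hypersurface.

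The outcome is a substitute for Jensen's inequality (Lemma 7). For polynomials with coefficients in $C^q$, it yields the nonlinear Friedrichs inequality

$$h(x,Dv_\varepsilon(x))\le C\,\big\langle 1+|v|^q+h(\cdot,Dv)\big\rangle_B .$$

Here $v_\varepsilon$ is a mollification of $v\in W^{1,1}$, $B$ is a cube about $x$ of size comparable to $\varepsilon$, and $\langle\cdot\rangle_B$ denotes the mean over $B$.

Several devices below are borrowed. The use of Taylor polynomials together with nonnegativity appears in Ref. 10, and normalization by John ellipsoids is standard for matrix weights (Ref. 14). Truncation followed by mollification is used in Ref. 7. For a single convex polynomial, the passage from local to global flat directions is exploited in Ref. 15. Our counterexamples follow Zhikov in concentrating a flux at one point.

We begin the proofs with four elementary lemmas.

**Lemma 1.** The function $h$ is nonnegative, and each $h_j(x,\xi)$ is a linear combination, with fixed coefficients, of finitely many fixed dilates $h(x,t_i\xi)$. Moreover, for all real $t$,

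$$|h_j|\le Ch,\qquad h(x,t\xi)\le C(1+|t|^q)h(x,\xi),\qquad h(x,\xi+\xi')\le C[h(x,\xi)+h(x,\xi')].\tag{4}$$

**Proof.** By convexity, $h(x,t\xi)/t$ is nondecreasing in $t>0$, and it tends to $0$ as $t\downarrow0$. Hence $0\le h(x,t\xi)\le h(x,\xi)$ for $0<t\le1$. The powers $t^{q_j}$ are linearly independent on $(0,1]$, so the matrix $(t_i^{q_j})$ is invertible for some $t_1,\dots,t_m\in(0,1]$. This gives the representation of $h_j$ and the first inequality. The second follows from $|h_j(x,t\xi)|=|t|^{q_j}|h_j(x,\xi)|$. The third follows from the second and convexity. ∎

Put $\gamma(\theta)=\exp(-|\theta|^2)$. If $G$ is a continuous function of polynomial growth on a Euclidean space, we call $\int G\,\nabla^2\gamma\,d\theta$ its *mean Hessian*.

**Lemma 2.** Let $G$ be even and convex, with $0\le G(\theta)\le C_0(1+|\theta|^q)$. Its mean Hessian $A$ is positive semidefinite, and

$$|A\eta|\le C(1+G(\eta)),\tag{5}$$

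where $C$ depends only on $C_0$, $q$, and the dimension. Furthermore, $A\eta=0$ if and only if $G(\theta+t\eta)=G(\theta)$ for all $\theta$ and $t$.

**Proof.** At points of differentiability, convexity gives

$$\partial_\eta G(\theta)\le2G(\theta+\eta/2)\le G(2\theta)+G(\eta).$$

The same bound holds for $-\partial_\eta G$, since $G$ is even. The formula $A\eta=-\int(\partial_\eta G)\nabla\gamma$ now gives (5) and the "if" assertion.

Next, $\eta\cdot A\eta$ is the integral of $\gamma$ against the nonnegative measure $\partial_\eta^2G$, so it is nonnegative. If it is zero, then $G$ is affine on each line parallel to $\eta$. Being nonnegative, $G$ is constant on these lines. ∎

Write $B_0=[-1,1]^n$.

**Lemma 3.** Let $V\ne\{0\}$ be a Euclidean space, and let

$$G(y,\theta)=\sum_j\sum_{|\alpha|<q_j}y^\alpha G_{j\alpha}(\theta),\qquad y\in R^n,\ \theta\in V,$$

with $G_{j\alpha}$ continuous and positively homogeneous of degree $q_j$. Suppose that $G(y,\cdot)$ is even, convex, and nonnegative for $y\in B_0$. Suppose also that no $\eta\ne0$ satisfies $G(y,s\eta)=0$ for all $y$ and $s$. If $A(y)$ is the mean Hessian of $G(y,\cdot)$, then $\det A(y)$ is a nonzero polynomial of degree at most $q\dim V$.

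**Proof.** The entries of $A(y)$ are polynomials of degree less than $q$. Suppose that the determinant vanishes identically. Linear algebra over the field of rational functions then provides a nonzero polynomial map $\eta(y)$ with $A(y)\eta(y)\equiv0$.

By Lemma 2, the distribution $\partial_{\eta(y)}G(y,\cdot)$ vanishes for $y\in B_0$. Its value on a fixed function in $C_c^\infty(V)$ is a polynomial in $y$, so it vanishes for all $y$. Thus

$$G(y,\theta+s\eta(y))=G(y,\theta)\qquad\text{for all } y\in R^n,\ \theta\in V,\ s\in R .$$

Let $d$ be the degree of $\eta$. Choose $a\in R^n$ at which the homogeneous part of $\eta$ of degree $d$ takes a value $\eta_*\ne0$. For each fixed $y$, we have $t^{-d}\eta(y+ta)=\eta_*+O(1/t)$ as $t\to\infty$. Therefore

$$G(y+ta,s\eta_*)=G\big(y+ta,\ s\eta_*-st^{-d}\eta(y+ta)\big)=\sum_j\sum_{|\alpha|<q_j}O(t^{|\alpha|-q_j})\longrightarrow0 .$$

The left side is a polynomial in $t$, so it is identically zero. At $t=0$ this says that $G(y,s\eta_*)=0$ for all $y$ and $s$, contrary to hypothesis. ∎

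The next fact is well known; we include its short proof.

**Lemma 4.** Divide $B_0$ into closed cubical cells of side $\rho$, where $1/\rho$ is an integer. A nonzero polynomial $\Delta$ of degree at most $d$ has zeros in at most $C(n,d)\rho^{1-n}$ cells.

**Proof.** We use induction on $d$, constants being trivial. Discard the cells that contain a zero of some partial derivative $\partial_i\Delta\not\equiv0$; the induction hypothesis bounds their number. On any other cell, $\Delta$ is strictly monotone in each variable on which it depends. Its minimum and maximum there are taken at vertices, which are joined by a path of edges along each of which $\Delta$ is strictly monotone. A zero in the cell therefore yields a zero on such an edge. There are $O(\rho^{1-n})$ grid lines, each line on which $\Delta\not\equiv0$ carries at most $d$ zeros, and each point lies in at most $2^n$ cells. ∎

We now set up the main estimate. By (4), $h$ is comparable to its even part, which is convex and is the sum of the even terms $h_j$. If there are no such terms, then $h=0$ and nothing needs to be estimated. *In Lemmas 5–7 we assume that all the $h_j$ are even.*

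Put $\beta=\min(\kappa,1)$. Fix numbers $\kappa_j$ such that

$$0<\kappa_j\le\min(\kappa,q_j),\qquad k+1<q_j\ \text{ for every even integer } k \text{ with } 0\le k<\kappa_j.\tag{6}$$

One may always take $\kappa_j=\min(\kappa,q_j-1)$. If the $q_j$ are even integers and $\kappa\ge q$, one may also take $\kappa_j=q_j$.

A cube $B=z+rB_0$ is *admissible* if $0<r\le1$ and $z+3rB_0\subset O$. Its subcubes are then admissible too. For $\lambda>0$, define

$$R=\min_j\,(\lambda r^{-\kappa_j})^{1/q_j},$$

$$K(B,\lambda)=\{\xi:\ |\xi|\le R,\ \ h(x,\xi)\le\lambda\text{ for all }x\in B\},$$

$$K'(B,\lambda)=\{\zeta:\ \zeta\cdot\xi\le\lambda\text{ for all }\xi\in K(B,\lambda)\}.$$

Both sets are symmetric convex bodies, and $K'$ is $\lambda$ times the polar of $K$. The constants below are independent of $B$ and $\lambda$.

For $x,x'\in z+3rB_0$, Taylor's theorem gives

$$\Big|h_j(x,\xi)-\sum_{|\alpha|<\kappa_j}\partial_x^\alpha h_j(x',\xi)\frac{(x-x')^\alpha}{\alpha!}\Big|\le Cr^{\kappa_j}|\xi|^{q_j}\le C\lambda\,(|\xi|/R)^{q_j}.\tag{7}$$

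Let $\xi\in K(B,\lambda)$ and $x,x'\in B$. By (4) and (7), the Taylor polynomial is bounded by $C\lambda$ on $B$. Since all norms on polynomials of bounded degree are equivalent,

$$r^{|\alpha|}\,|\partial_x^\alpha h_j(x',\xi)|\le C\lambda\qquad\text{for }|\alpha|<\kappa_j.\tag{8}$$

We also have

$$|h_j(x,\xi)-h_j(x',\xi)|\le C\lambda\,(|x-x'|/r)^\beta.\tag{9}$$

Indeed, if $\kappa_j>1$, this follows from (8). If $\kappa_j\le1$, then $\kappa_j\le\beta$, and it follows from the Hölder continuity of $h_j$ and the inequality $r^\beta|\xi|^{q_j}\le\lambda$.

By John's theorem, there is an invertible linear map $T$ that carries the unit ball into $K(B,\lambda)$ and carries the ball of radius $\sqrt M$ onto a set containing $K(B,\lambda)$. Set

$$G(y,\theta)=\lambda^{-1}h(z+ry,T\theta),\qquad S=R^{-2}T^{t}T,$$

and define $G_j$ from $h_j$ in the same way. Let $A(y)$ be the mean Hessian of $G(y,\cdot)$. Then $\|T\|\le R$ and $0\le S\le I$. By (4), (9), and homogeneity, for $y,y'\in B_0$,

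$$0\le G(y,\theta)\le C(1+|\theta|^q),\qquad |G(y,\theta)-G(y',\theta)|\le C|y-y'|^\beta(1+|\theta|^q).\tag{10}$$

In particular, $\|A(y)-A(y')\|\le C|y-y'|^\beta$. If $|\theta|=2\sqrt M$, then $T\theta\notin K(B,\lambda)$, and so

$$\max_{y\in B_0}G(y,\theta)+\theta\cdot S\theta\ge1 .\tag{11}$$

Let $1/\rho\ge2$ be an integer. Cover $B$ by the subcubes

$$B_i=z+\rho r(i+B_0),\qquad i\in Z^n,\quad \max_k|i_k|\le1/\rho-1 .$$

Almost every point lies in at most $2^n$ of them. From now on, $C$ denotes constants independent of $\rho$, while $C'$ may depend on $\rho$.

**Lemma 5.** There is a constant $C_1$, independent of $\rho$, with the following property. For each $\rho$ there is a $\tau>0$ such that, for every admissible $B$ and every $\lambda>0$,

$$A(y)+S\ge\tau I\qquad\text{whenever } z+ry\in B_i\tag{12}$$

for all but at most $C_1\rho^{1-n}$ indices $i$.

**Proof.** By Lemma 4, we can choose $C_1$ so that a nonzero polynomial of degree at most $qM$ has zeros in at most $C_1\rho^{1-n}$ of the cubes $\rho(i+B_0)$.

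Suppose that no $\tau$ works for some $\rho$. Then there is a sequence of triples $(G^\nu,A^\nu,S^\nu)$ for which (12) fails, with $\tau=\tau_\nu\to0$, for all $i$ in a fixed set $I_0$ of more than $C_1\rho^{1-n}$ indices. By (10) and convexity, the $G^\nu$ are equicontinuous on bounded sets. Pass to a subsequence such that $S^\nu\to S$ and $G^\nu\to G$ locally uniformly on $B_0\times R^M$. The terms $G_j^\nu$ converge as well, by Lemma 1. By (10), $A^\nu(y)$ converges uniformly to the mean Hessian $A(y)$ of $G(y,\cdot)$. Inequality (11) persists in the limit.

Let $V=\ker S$. For each $i\in I_0$, there are a point $y_i\in\rho(i+B_0)$ and a unit vector $\eta_i$ with $\eta_i\cdot(A(y_i)+S)\eta_i=0$. Both matrices are positive semidefinite, so $\eta_i\in V$ and $A(y_i)\eta_i=0$. Thus $V\neq\{0\}$, and by Lemma 2 the function $G(y_i,\cdot)$ is constant along $\eta_i$.

By (7), $G_j^\nu(\cdot,\theta)$ differs on $B_0$ from a polynomial of degree less than $\kappa_j$ by at most $C(\theta\cdot S^\nu\theta)^{q_j/2}$. Hence, for $\theta\in V$, the limit $G_j(\cdot,\theta)$ is a polynomial of degree less than $\kappa_j\le q_j$. Its coefficients are fixed linear combinations of its values at finitely many points, so they are continuous and homogeneous of degree $q_j$ in $\theta$.

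In view of (11), Lemma 3 applies to the restriction of $G$ to $\theta\in V$. The determinant of its mean Hessian is therefore a nonzero polynomial of degree at most $qM$. By Lemma 2, this polynomial vanishes at every $y_i$, which contradicts the choice of $C_1$. ∎

Call an index $i$ *good* if (12) holds, and *bad* otherwise. The next lemma supplies a small factor when we pass to a bad cube.

**Lemma 6.** There are constants $c,\delta\in(0,1)$, independent of $\rho$, such that the following holds with $\mu=\rho^\delta/c$. For each $i$, every $\zeta\in K'(B,\lambda)$ can be written as

$$\zeta=\mu\zeta_i+e_i,\qquad\zeta_i\in K'(B_i,\lambda/\rho),\qquad|\mu\zeta_i|\le|\zeta|,\qquad|e_i|\le\lambda/(cR).\tag{13}$$

**Proof.** By (6), we can choose $\delta$ so that $(1-\delta)q_j\ge k+1$ for all $j$ and all even $k$ with $0\le k<\kappa_j$. We claim that, for small $c$,

$$c\rho^{1-\delta}K(B_i,\lambda/\rho)\ \cap\ \{|\xi|\le cR\}\ \subset\ K(B,\lambda).\tag{14}$$

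Let $\xi$ belong to the left side, and let $z_i$ be the center of $B_i$. By (8) for $B_i$ and by homogeneity,

$$r^{|\alpha|}|\partial_x^\alpha h_j(z_i,\xi)|\le C(c\rho^{1-\delta})^{q_j}\rho^{-|\alpha|-1}\lambda\le Cc\lambda$$

whenever $|\alpha|$ is even and less than $\kappa_j$.

For $x\in B$, the reflected point $2z_i-x$ lies in $z+3rB_0$. Since $h\ge0$,

$$h(x,\xi)\le h(x,\xi)+h(2z_i-x,\xi).$$

Expand the right side about $z_i$ by (7). The terms of odd order cancel. The terms of even order and the remainders are at most $Cc\lambda$. Choosing $c$ so that their sum is at most $\lambda$ proves (14).

Taking polars in (14), we obtain

$$K'(B,\lambda)\subset\mu K'(B_i,\lambda/\rho)+\{|e|\le\lambda/(cR)\}.$$

Let $\mu\zeta_i$ be the point of $\mu K'(B_i,\lambda/\rho)$ nearest to $\zeta$. This convex set contains $0$, so $|\mu\zeta_i|\le|\zeta|$, and (13) follows. ∎

A *cutoff* for $B$ is a function $\varphi:R^n\to[0,1]$ that vanishes off $B$ and has Lipschitz constant at most $2\sqrt n/r$. For $v\in W^{1,1}(R^n;R^N)$, let

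$$U(B)=\sup_e\ \langle e\cdot Dv\rangle_B,$$

where $e:R^n\to R^M$ ranges over the fields that vanish off $B$ and satisfy $|e(x)-e(x')|\le(|x-x'|/r)^\beta$.

**Lemma 7.** Let $v\in W^{1,1}(R^n;R^N)$, and let $w\ge0$ be a locally integrable function such that

$$r^{\kappa_j}U(B)^{q_j}\le\langle w\rangle_B\qquad\text{for all $j$ and all admissible } B=z+rB_0.\tag{15}$$

Then, for every admissible $B$, every cutoff $\varphi$ for $B$, and every $x\in B$,

$$h\big(x,\langle\varphi\,Dv\rangle_B\big)\le C\,\big\langle1+w+h(\cdot,Dv)\big\rangle_B .\tag{16}$$

The constant is independent of $v$, $w$, $B$, and $\varphi$.

**Proof.** We may assume that the right side is finite. Fix $\rho$ so small that

$$\mu(C_1+2^n)\le\tfrac12,\qquad C_1\rho\le\tfrac12,\tag{17}$$

and take $\tau$ from Lemma 5. For $\lambda>0$, write

$$E(B,\lambda)=\int_B[\lambda+w+h(x,Dv)]\,dx .$$

Products of piecewise linear functions give a partition of unity $\{\psi_i\}$ on $B$ such that $\psi_i$ vanishes on $B\setminus B_i$ and has Lipschitz constant at most $\sqrt n/(\rho r)$. Since $\rho\le1/2$, each $\varphi_i=\varphi\psi_i$ is a cutoff for $B_i$.

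By (15) and the definition of $R$, we have $U(B)/R\le1+\langle w\rangle_B/\lambda$. Suppose that a field $e$ on $B_i$ satisfies

$$|e|\le C'\lambda/R,\qquad|e(x)-e(x')|\le C'(\lambda/R)(|x-x'|/r)^\beta.\tag{18}$$

Then $\varphi_ie$, extended by zero, satisfies the same bounds on $R^n$ with another $C'$. Hence

$$\int\varphi_i\,e\cdot Dv\le C'|B|\,\lambda U(B)/R\le C'E(B,\lambda).\tag{19}$$

Now let $\zeta\in K'(B,\lambda)$, so that $|T^t\zeta|\le\lambda$. Suppose first that $i$ is good. For $x=z+ry\in B_i$, put

$$b(x)=(A(y)+S)^{-1}T^t\zeta,\qquad\theta(x)=T^{-1}Dv(x).$$

Then

$$\zeta\cdot Dv=b\cdot A(y)\theta+(R^{-2}Tb)\cdot Dv .$$

By (12), $|b|\le\lambda/\tau$. Since $\lambda G(y,\theta)=h(x,Dv)$, inequality (5) bounds the first term by $C'[\lambda+h(x,Dv)]$. The field $R^{-2}Tb$ satisfies (18), by (12), the Hölder continuity of $A$, and $\|T\|\le R$. Thus $\int\varphi_i\,\zeta\cdot Dv\le C'E(B,\lambda)$ for good $i$.

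For bad $i$, we use the decomposition (13) and apply (19) to the constant field $e_i$. Summing over all $i$, we obtain

$$\int\varphi\,\zeta\cdot Dv\le C'E(B,\lambda)+\mu\sum_{i\ \rm bad}\int\varphi_i\,\zeta_i\cdot Dv .\tag{20}$$

The bad cubes have total volume at most $C_1\rho|B|$, and they overlap at most $2^n$ times. Therefore

$$\sum_{i\ \rm bad}E(B_i,\lambda/\rho)\le(C_1+2^n)E(B,\lambda).\tag{21}$$

Each integral on the right of (20) has the same form as the one on the left, with $(B_i,\lambda/\rho)$ in place of $(B,\lambda)$. Apply (20) through $k$ generations. By (17) and (21), the terms involving $E$ add up to at most $2C'E(B,\lambda)$.

In the remaining integrals, the constant vectors, including the factor $\mu^k$, have norm at most $|\zeta|$ by (13). The cutoffs have sum at most $1$, and they vanish outside a set $Z_k$ with $|Z_k|\le(C_1\rho)^k|B|$. These integrals therefore contribute at most $|\zeta|\int_{Z_k}|Dv|$, which tends to $0$. It follows that

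$$\int\varphi\,\zeta\cdot Dv\le2C'E(B,\lambda)\qquad\text{for all }\zeta\in K'(B,\lambda).$$

Finally, take $\lambda=\langle1+w+h(\cdot,Dv)\rangle_B$, so that $E(B,\lambda)\le2\lambda|B|$. By the bipolar theorem, $\langle\varphi Dv\rangle_B\in4C'K(B,\lambda)$. Since $\rho$ has been fixed, (16) follows from (4). ∎

We no longer assume that $h$ is even.

**Lemma 8.** Let $v\in W_0^{1,p}(\Omega;R^N)$, with $h(\cdot,Dv)$ integrable. Assume one of the following:

(i) $v$ is bounded and $q\le p+\kappa$;

(ii) $p>n$ and $q\le p+\kappa p/n$;

(iii) $h$ is a polynomial in $\xi$, $\kappa\ge q$, and $v\in L^q$.

Then there are $v_k\in C_c^\infty(\Omega;R^N)$ that converge to $v$ in $W^{1,p}$ and in $L^q$ and satisfy

$$\int_\Omega h(x,Dv_k-Dv)\,dx\to0.\tag{22}$$

**Proof.** By (4), we may replace $h$ by its even part. In every case $v\in L^q$, by Morrey's theorem in case (ii). For $\chi\in C_c^\infty(R^n)$, (4) gives

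$$h(x,D(\chi v))\le C[h(x,Dv)+1+|v|^q].$$

So $\chi v$ satisfies the same hypotheses as $v$, and it suffices to treat the pieces produced by a finite partition of unity. We may thus assume that $v$, extended by zero, is supported either inside $\Omega$ or near a boundary point where $\Omega$ is the region above a Lipschitz graph.

We first verify (15). The fields $e$ in the definition of $U(B)$ satisfy $|e|\le1$, so $U(B)\le\langle|Dv|\rangle_B$. Let $e_0$ be the positive or negative part of a component of such a field, and let $s>0$. The function

$$x\mapsto\inf_{x'}\,\{e_0(x')+s^{\beta-1}|x-x'|/r\}$$

vanishes off $B$, has Lipschitz constant at most $s^{\beta-1}/r$, and differs from $e_0$ by at most $s^\beta$. Integration by parts against these functions gives

$$U(B)\le Cs^\beta\langle|Dv|\rangle_B+Cs^{\beta-1}r^{-1}\langle|v|\rangle_B .$$

We may assume that neither mean is zero. Choose $s$ to make the two terms equal, and take a geometric mean with the first bound. This yields

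$$U(B)\le C\big(r^{-1}\langle|v|\rangle_B\big)^t\,\langle|Dv|\rangle_B^{1-t},\qquad0\le t\le\beta .$$

Since $\kappa_j/q_j\le\beta$ by (6), we obtain

$$r^{\kappa_j}U(B)^{q_j}\le C\langle|v|\rangle_B^{\kappa_j}\,\langle|Dv|\rangle_B^{q_j-\kappa_j}.\tag{23}$$

In case (iii), the $q_j$ are even integers. Take $\kappa_j=q_j$; then (23) gives (15) with $w=C(1+|v|^q)$.

In cases (i) and (ii), take $\kappa_j=\min(\kappa,q_j-1)$, and allow the constants to depend on $v$. In case (i), $q_j-\kappa_j\le p$, so (23) gives (15) with $w=C(1+|Dv|^p)$. In case (ii), put $X=\langle|Dv|\rangle_B$. Hölder's inequality gives $X\le Cr^{-n/p}$. Hence, if $X\ge1$,

$$r^{\kappa_j}U(B)^{q_j}\le CX^{q_j-\kappa_jp/n}\le CX^p .$$

If $X<1$, the left side is at most $1$. So (15) again holds with $w=C(1+|Dv|^p)$.

Let $\omega\ge0$ be a standard mollifier supported in the unit ball, and set

$$v_\varepsilon(x)=\varepsilon^{-n}\int\omega\Big(\frac{x-x'}{\varepsilon}-a\Big)v(x')\,dx' .$$

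For an interior piece, take $a=0$. For a boundary piece, let $a$ point vertically into $\Omega$ and have length $L+2$, where $L$ is the Lipschitz constant of the graph. Then $v_\varepsilon\in C_c^\infty(\Omega;R^N)$ for small $\varepsilon$, and $v_\varepsilon\to v$ in $W^{1,p}$ and in $L^q$.

For $x\in\Omega$ and small $\varepsilon$, the cube $B_x=x+(|a|+1)\varepsilon B_0$ is admissible. The kernel above is a fixed multiple of $|B_x|^{-1}\varphi$, where $\varphi$ is a cutoff for $B_x$. Lemma 7 and (4) therefore give

$$h(x,Dv_\varepsilon(x))\le C\big\langle1+w+h(\cdot,Dv)\big\rangle_{B_x}.$$

The right side converges in $L^1(\Omega)$ as $\varepsilon\to0$. By (4), the functions $h(\cdot,Dv_\varepsilon-Dv)$ are uniformly integrable along any sequence $\varepsilon\to0$. They tend to $0$ in measure, so Vitali's theorem gives (22). ∎

**Proof of Theorem 1.** Let $J(u)<\infty$ and $v=u-g$. Since $l$ has linear growth, $h(\cdot,Du)$ is integrable. By (4), so is $h(\cdot,Dv)$.

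The truncations $v^t=\max(-t,\min(v,t))$ converge to $v$ in $W_0^{1,p}$ as $t\to\infty$, and

$$\int_\Omega h(x,Dv^t-Dv)\le C\int_{\{|v|\ge t\}}h(x,Dv)\to0 .$$

By (3), each $v^t$ falls under case (i) or case (ii) of Lemma 8. A diagonal argument and (4) give $v_k\in C_c^\infty$ that converge to $v$ in $W^{1,p}$ and satisfy (22). Put $u_k=g+v_k$. Then

$$h(x,Du_k)\le C[h(x,Du)+h(x,Dv_k-Dv)].$$

Hence the functions $f(\cdot,Du_k)$ are uniformly integrable, and $J(u_k)\to J(u)$. In particular, $\inf(P)=\inf(P_0)$.

It remains to recall why (1) holds. The argument is valid for every $N$. The conjugate of $\xi\mapsto\int f(x,\xi)$, on $L^q$ or on $L^1$, is $\sigma\mapsto\int f^*(x,\sigma)$ (Ref. 1). Young's inequality gives $\sup(P^*)\le\inf(P_0)$. The integral functional is finite and continuous on $L^q$. Fenchel's duality theorem (Ref. 2, Chapter III), applied to it and the affine set $Dg+D(C_c^\infty)$, therefore gives equality, with attainment when the value is finite.

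Now let $f$ be coercive. For $\pi\in L^1(\Omega;R^M)$, define

$$\Phi(\pi)=\inf\Big\{\int_\Omega f(x,Du+\pi)\,dx:\ u\in g+W_0^{1,1}\Big\}.$$

Then $\Phi$ is convex and bounded below, and $\Phi(0)=\inf(P)$. Suppose that $\pi_k\to0$ in $L^1$ and that the integrals $\int f(x,Du_k+\pi_k)$ are bounded above. A subsequence of $Du_k+\pi_k$ converges weakly in $L^p$. Its limit is the gradient of an element of $g+W_0^{1,1}$, since these gradients form a closed affine subset of $L^1$. Weak lower semicontinuity of the integral shows that $\Phi$ is lower semicontinuous at $0$. Hence $\Phi(0)=\Phi^{**}(0)$, and computing the conjugate gives $\Phi^{**}(0)=\sup(P_0^*)$. ∎

**Proof of Theorem 2.** Let $H(x,u,\xi)$ be the sum of the terms of $f$ of degree at least 2 in $(u,\xi)$, and let $h(x,\xi)=H(x,0,\xi)$. Lemma 1 applies to $H$ in the variable $(u,\xi)$ and gives

$$h(x,\xi)\le C[H(x,u,\xi)+1+|u|^q],\qquad H(x,u,\xi)\le C[h(x,\xi)+1+|u|^q].$$

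For $u$ as in (a), the first inequality and (4) show that $v=u-g$ falls under case (iii) of Lemma 8. Put $u_k=g+v_k$. The second inequality, (22), and convergence in $L^q$ show that the functions $f(\cdot,u_k,Du_k)$ are uniformly integrable. This proves (a). Assertion (b) follows from (a), the Sobolev embedding $W^{1,p}\subset L^q$, and (1).

For (c), note that $n\ge3$, and choose $s$ with

$$n/q<s<n/p-1 .$$

If $N=1$, set

$$g=1,\qquad\mathcal Lu=x\cdot Du+su .$$

If $N=2$, identify $R^2$ with the complex plane, write $\partial_\vartheta=x_1\partial_2-x_2\partial_1$, and set

$$g=x_1+ix_2,\qquad\mathcal Lu=x\cdot Du-is\,\partial_\vartheta u .$$

In both cases, let $\Omega$ be the unit ball, and take the integrand $|Du|^p+\Lambda|\mathcal Lu|^q$ with $\Lambda>0$. It has the form required in (c).

The function $u(x)=|x|^{-s}g(x/|x|)$ lies in $g+W_0^{1,p}$, because $(s+1)p<n$. It satisfies $x\cdot Du=-su$ and, for $N=2$, $\partial_\vartheta u=iu$. Thus $\mathcal Lu=0$, and $\inf(P)$ is bounded independently of $\Lambda$.

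On the other hand, the function $\psi(x)=|x|^{s-n}\,\overline{g(x/|x|)}$ lies in $L^{q/(q-1)}(\Omega)$, because $s>n/q$. Let $v\in g+C_c^\infty$. For $N=2$, we have $\partial_\vartheta\psi=-i\psi$, so integration along circles gives $\int\psi\,(-is\,\partial_\vartheta v)=s\int\psi v$. In both cases, polar coordinates then give

$$\int_\Omega\psi\,\mathcal Lv\,dx=\int_{|y|=1}\overline{g(y)}\int_0^1\frac{d}{dr}\big[r^sv(ry)\big]\,dr\,dy=\int_{|y|=1}|g|^2>0 .$$

By Hölder's inequality, $\inf(P_0)\ge c\Lambda$, with $c>0$ independent of $\Lambda$. Taking $\Lambda$ large proves (c). ∎

**Example.** A scalar integrand can be real analytic in $(x,\xi)$ and strictly convex in $\xi$, hence faithfully convex, and still have a gap.

Let $\Omega$ be the unit disc, $p=3/2$, and $g=7x_1$. Choose a smooth convex function $\Psi$ that vanishes on $[-1,1]$ and satisfies $|t|-2\le\Psi(t)\le|t|$. Put

$$f_0(x,\xi)=(1+|\xi|^2)^{3/4}+\Lambda|x|^{-3}\,\Psi\big(|x|^{-1/2}\,x\cdot\xi\big).$$

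The second term, taken to be zero at $x=0$, vanishes where $|x||\xi|^2<1$ and is at most $\Lambda|\xi|^6$. Thus $f_0$ is smooth on $R^2\times R^2$, and its Hessian in $\xi$ is positive definite.

By Whitney's theorem (Ref. 16), a smooth function can be approximated by a real analytic one, together with its derivatives up to order two, to within any prescribed positive continuous function. Hence there is an analytic $f$, with positive definite Hessian in $\xi$, such that $|f-f_0|\le1$.

The function $u=7x_1/|x|$ lies in $g+W_0^{1,3/2}$ and satisfies $x\cdot Du=0$. So $\inf(P)$ is bounded independently of $\Lambda$. For $v\in g+C_c^\infty$, use polar coordinates $(r,\vartheta)$ and the inequality $r^{-2}\ge r^{-1/2}$ to obtain

$$\int_\Omega r^{-3}\Psi(r^{1/2}v_r)\,dx\ \ge\ \int_0^{2\pi}\!\!\int_0^1\big(|v_r|-2r^{-1/2}\big)\,dr\,d\vartheta\ \ge\ \int_0^{2\pi}|7\cos\vartheta-v(0)|\,d\vartheta-8\pi\ \ge\ 28-8\pi>0 .$$

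Therefore $\inf(P)<\inf(P_0)=\sup(P^*)$ for large $\Lambda$.

## References

1. Rockafellar, R. T., *Integrals Which Are Convex Functionals*, Pacific Journal of Mathematics, Vol. 24, 1968.
2. Ekeland, I., and Temam, R., *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.
3. Zhikov, V. V., *On Lavrentiev's Phenomenon*, Russian Journal of Mathematical Physics, Vol. 3, 1995.
4. Rockafellar, R. T., *Ordinary Convex Programs Without a Duality Gap*, Journal of Optimization Theory and Applications, Vol. 7, 1971.
5. Bousquet, P., *Non Occurence of the Lavrentiev Gap for Multidimensional Autonomous Problems*, Annali della Scuola Normale Superiore di Pisa, Classe di Scienze, Vol. 24, 2023.
6. Esposito, L., Leonetti, F., and Mingione, G., *Sharp Regularity for Functionals with $(p,q)$ Growth*, Journal of Differential Equations, Vol. 204, 2004.
7. Bulíček, M., Gwiazda, P., and Skrzeczkowski, J., *On a Range of Exponents for Absence of Lavrentiev Phenomenon for Double Phase Functionals*, arXiv:2110.13945, 2021.
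8. Koch, L., Ruf, M., and Schäffner, M., *On the Lavrentiev Gap for Convex, Vectorial Integral Functionals*, arXiv:2305.19934, 2023.
9. Borowski, M., Bousquet, P., Chlebicka, I., Lledos, B., and Miasojedow, B., *Discarding Lavrentiev's Gap in Non-autonomous and Non-convex Variational Problems*, arXiv:2410.14995, 2024.
10. Borowski, M., *Smoothness of Weight Sharply Discards Lavrentiev's Gap for Double Phase Functionals*, arXiv:2509.06567, 2025.
11. Friedrichs, K. O., *The Identity of Weak and Strong Extensions of Differential Operators*, Transactions of the American Mathematical Society, Vol. 55, 1944.
12. Balci, A. Kh., Diening, L., and Surnachev, M., *New Examples on Lavrentiev Gap Using Fractals*, arXiv:1906.04639, 2019.
13. Hästö, P., and Ok, J., *Optimal Approximation Results for Non-standard Growth Functionals in the Super-dimensional Case*, arXiv:2611.15428, 2026.
14. Goldberg, M., *Matrix $A_p$ Weights via Maximal Functions*, Pacific Journal of Mathematics, Vol. 211, 2003.
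15. Slot, L., Steurer, D., and Wiedmer, M., *Hesse's Redemption: Efficient Convex Polynomial Programming*, arXiv:2511.03440, 2025.
16. Whitney, H., *Analytic Extensions of Differentiable Functions Defined in Closed Sets*, Transactions of the American Mathematical Society, Vol. 36, 1934.
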